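\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\myb}[1]{\boldsymbol{#1}}

\begin{document}

\title{DecoyShift: Perfect Model Privacy via Balanced Decoys}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine how much secret communication is needed to hide a federated model from an eavesdropper on every link. Suppose the model is one of $M$ candidates, each with a known data distribution. We show that any learning protocol with $T$ messages can be made perfectly private with one shared key of $\lceil\log M+\log(T/\eta)\rceil$ bits, even though no participant knows the model during training. The output is unchanged, except for a detected failure of probability at most $\eta$. About $\log M$ bits are necessary, so Shannon's price for sending a model is essentially also the price for learning it. For arbitrary model classes and statistical privacy, the optimal key length is characterized by the least leakage of an unprotected protocol. For two agents with arbitrary data, it equals the external information complexity up to constant factors. On a real-valued channel, the eavesdropper's observation can be given the law of an honest run on a decoy model, so that every tamper test is passed.
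\end{abstract}

\section{Introduction}
Federated learning (see {\em e.g.} \cite{kairouz}) lets agents train a common model by exchanging updates instead of raw data. Secure aggregation \cite{secagg} protects the individual updates, but it is designed to reveal their sum. Keeping the trained model from an eavesdropper is a separate problem.

Kherani and Mitra \cite{modshift} study {\bf model privacy} when all uplinks are tapped and a secret channel of small bandwidth is available. Their scheme, ModShift, and its successor \cite{maxmodshift} shift each update so that the eavesdropper's Fisher Information Matrix (FIM) is singular, and they pass a convergence test for tampering. Each agent spends one secret scalar in every round. Since the shifts lie along one known direction, the other $d-1$ components of an update are not hidden. A one-time pad hides everything, but its key is as long as the whole exchange. We ask how many secret bits are needed to hide the {\bf entire} model.

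For one sender who knows a secret with $M$ values, Shannon's answer is $\log M$ bits \cite{shannon}. Perfectly private codes for one sender whose message is correlated with the secret are studied in \cite{shkel,rassouli}. In learning, there are many senders, none of them knows the secret, and every message depends on the earlier ones. The closest work is that of Orlitsky and El Gamal \cite{oeg}. They show that two parties can exchange their inputs, and perfectly hide a Boolean function of them, with two secret bits. For larger alphabets and more parties they give approximately private protocols (see also \cite{modiano}). Approximate privacy for long i.i.d.\ blocks is treated in \cite{tng}. Protecting each of $T$ messages separately costs up to $T\log M$ bits, and we know of no earlier perfectly private scheme for general protocols that avoids this linear growth.

In our scheme, each value of the key decodes the public messages into a plausible training run, as in honey encryption \cite{honey}. The new step is to choose these decoy runs jointly, so that their likelihoods balance exactly after every message. A Shapley--Folkman argument \cite{starr} shows that this can be done while giving up at most $M-1$ key values per message. Each message thus consumes key \emph{values} rather than key \emph{bits}, and $T\log M$ becomes $\log M+\log T$.

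This paper makes the following contributions.
\begin{enumerate}
\item Any protocol is made perfectly private with a key of $\lceil\log(rT/\eta)\rceil$ bits, where $r\le M$ is the rank of the model class and $\eta$ is the failure probability (Theorem~\ref{perfect}). When the model must be learned, $\log M$ is necessary. The term $\log T$ is necessary for schemes that follow the protocol message by message.
\item For arbitrary model classes, the key length needed for statistical privacy is characterized (Corollary~\ref{char}). The cipher here is an interactive form of known short-key ciphers \cite{russell,dodis,ryabko}. The characterization gives external information complexity an operational meaning (Theorem~\ref{ic}).
\item Both schemes can imitate an honest run on a chosen decoy model (Proposition~\ref{covert}).
\item For the regression problem of \cite{modshift}, the optimal key length is found to within $O(1)$ bits per coordinate. It does not depend on the number of rounds.
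\end{enumerate}

\section{System Model}
There are $K$ agents, a server (Bob) and an eavesdropper (Eve). Agent $k$ holds data $\myb{D}_k$, and Bob holds none. The law of $\myb{D}=[\myb{D}_1,\dots,\myb{D}_K]$ belongs to a publicly known family indexed by $\theta\in\Theta$. The data may be dependent across agents. The index $\theta$ is the secret, and three choices are of interest:
\begin{enumerate}
\item $\theta$ is the true parameter of a statistical model.
\item The data have a known law, $\theta$ is a function of the data, such as the trained model, and the family consists of the conditional laws given $\theta$.
\item $\theta=\myb{D}$, so that nothing is assumed about the data.
\end{enumerate}

A \emph{protocol} $\Pi$ consists of messages $Z_1,\dots,Z_T\in\{0,1\}^{\ell}$, sent one at a time, in a fixed order of speakers, over a noiseless broadcast channel. In a star network, Bob relays them. Each message is computed from the speaker's data, its private coins and the earlier messages. The output $\hat{\myb{w}}$ is a function of the transcript $Z=(Z_1,\dots,Z_T)$. For example, $N$ rounds of FedAvg \cite{mcmahan} in dimension $d$, in single precision, give $T=KN$ and $\ell=32d$.

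We write $P_\theta$ for the law of $Z$, $P_\theta(v)$ for the probability of a prefix $v$, and $vc$ for $v$ followed by the message $c$. The \emph{rank} of $\Pi$ is
\begin{equation}
r=\dim\operatorname{span}\{P_\theta:\theta\in\Theta\}\le|\Theta|.
\end{equation}

A \emph{scheme with $s$ secret bits} is a protocol in which $s$ designated bits are sent on a secret channel, heard by Bob and the agents. Eve knows the scheme and observes all other bits, denoted $Y$, without noise. The scheme is \emph{$\delta$-private} if one fixed law is within total variation distance $\delta$ of the law of $Y$ under every $\theta$. It is \emph{perfectly private} if $\delta=0$. Eve's posterior on $\theta$ then equals her prior, whatever that prior is.

Our schemes use the secret channel once, before training, when Bob sends a uniform $s$-bit key $S$. If the secret links are point to point, he sends the same $s$ bits on each. Except in Proposition~\ref{logT}, our lower bounds allow any interactive use of the secret channel and any amount of public communication.

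Logarithms are to base two. The \emph{leakage} $L_\delta(\Pi)$ is the least $\lambda\ge0$ for which some law $Q$ satisfies
\begin{equation}
\label{leak}
\sum_z\big(P_\theta(z)-2^{\lambda}Q(z)\big)^+\le\delta\qquad\forall\,\theta\in\Theta.
\end{equation}
This is a smoothed form of maximal leakage \cite{issa}. The next result is Shannon's counting argument in this notation.

\begin{prop}
\label{converse}
(a) If the secret bits of a $\delta$-private scheme are made public, the resulting protocol has $L_\delta\le s$.

(b) Suppose the output of such a scheme lies in $\mathcal{W}_j$ with probability at least $1-\epsilon$ under $\theta_j$, for disjoint sets $\mathcal{W}_1,\dots,\mathcal{W}_M$. Then $2^s\ge(1-\epsilon-\delta)M$.
\end{prop}
\begin{proof}
Write $z=(y,x)$ with $x\in\{0,1\}^s$, and let $Q_0$ be the law in the definition of privacy. For each $y$,
\[
\sum_x\big(P_\theta(y,x)-Q_0(y)\big)^+\le\big(P_\theta(y)-Q_0(y)\big)^+ .
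\]
Summing over $y$ gives (\ref{leak}) with $\lambda=s$ and $Q(y,x)=2^{-s}Q_0(y)$. For (b), sum the inequalities $1-\epsilon\le\delta+2^sQ(\hat{\myb{w}}\in\mathcal{W}_j)$ over $j$.
\end{proof}

\section{Proposed Scheme: DecoyShift}
Fix a protocol $\Pi$ and let $n=2^s$. All parties, including Eve, keep a table with one row for each key value $\kappa\in\{1,\dots,n\}$. A row is either \emph{live} or \emph{dead}. A live row holds a prefix $v_\kappa$, called its decoy. While row $S$ is live, its decoy is the true transcript so far.

Fix a reference law $\bar P$ for $Z$ that is positive wherever some $P_\theta$ is. Before each message, form the array $b_{\kappa,c}=\bar P(c\mid v_\kappa)$, indexed by the live rows $\kappa$ and the messages $c$ with $\bar P(v_\kappa c)>0$. Each row of $\myb{b}$ is a probability vector. The parties compute from the table a convex decomposition
\begin{equation}
\label{decomp}
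\myb{b}=\sum_i q_i\,\myb{y}^i,\qquad q_i>0,\quad\sum_iq_i=1,
\end{equation}
into arrays $\myb{y}^i$ whose rows are also probability vectors. The speaker announces an index $i$, as in Algorithm~\ref{algo}. Its rule is the usual splitting of a prior into posteriors \cite{aumann}.

\begin{algorithm}[t]
\caption{DecoyShift for a protocol with $T$ messages.}
\label{algo}
\begin{algorithmic}
\State Bob sends a uniform key $S$ on the secret channel
\State Mark every row live, with an empty decoy
\For{$t=1,\dots,T$}
 \State All parties compute the decomposition (\ref{decomp})
 \If{row $S$ is live}
  \State The speaker computes its true message $c$ from $v_S$
  \State It sends $Y_t=i$ with probability $q_iy^i_{S,c}/b_{S,c}$
 \Else
  \State The speaker sends $Y_t=i$ with probability $q_i$
 \EndIf
 \For{each live row $\kappa$}
  \If{row $\kappa$ of $\myb{y}^{Y_t}$ is a point mass, at $c'$}
   \State $v_\kappa\gets v_\kappa c'$
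  \Else
   \State Mark row $\kappa$ dead
  \EndIf
 \EndFor
\EndFor
\State Return $v_S$ if row $S$ is live, and failure otherwise
\end{algorithmic}
\end{algorithm}

The speaker's probabilities sum to one by (\ref{decomp}). If row $S$ is live, the announced index has $y^i_{S,c}>0$. Hence, if the row stays live, the message appended to it is the true one. Decoding is therefore correct for every decomposition. It remains to design one that hides $\theta$ and kills few rows.

\section{Decoy Design}
The design rests on a form of the Shapley--Folkman lemma \cite{starr}.

\begin{lemma}
\label{round}
Let the points $\myb{a}_{\kappa,c}$ lie in an affine space of dimension $r-1$. There is a decomposition (\ref{decomp}) with at most $n2^\ell$ terms such that, for every $i$,
\begin{equation}
\label{balance}
\sum_{\kappa,c}y^i_{\kappa,c}\,\myb{a}_{\kappa,c}=\sum_{\kappa,c}b_{\kappa,c}\,\myb{a}_{\kappa,c},
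\end{equation}
and all but at most $r-1$ rows of $\myb{y}^i$ are point masses.
\end{lemma}
\begin{proof}
Let $n'\le n$ be the number of rows. The nonnegative arrays that have unit row sums and satisfy (\ref{balance}) form a polytope containing $\myb{b}$. Given the $n'$ row sums, (\ref{balance}) amounts to $r-1$ linear equations. A vertex therefore has at most $n'+r-1$ positive entries. Every row has at least one, so at most $r-1$ rows have more than one. By Carath\'eodory's theorem, $\myb{b}$ is a convex combination of at most $n'(2^\ell-1)+1\le n2^\ell$ vertices.
\end{proof}

We can now prove the main result.

\begin{theorem}
\label{perfect}
Let $\Pi$ be any protocol with $T$ messages and rank $r$, and let $\eta\in(0,1)$. There is a perfectly private scheme with a key of
\begin{equation}
s=\lceil\log(rT/\eta)\rceil
\end{equation}
bits such that, under every $\theta$, all parties recover the transcript of $\Pi$ with probability at least $1-\eta$. Otherwise they all declare failure. Apart from a public seed with at most $r+1$ values, the scheme has the same $T$ speakers as $\Pi$, and each sends at most $\ell+s$ bits.
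\end{theorem}
\begin{proof}
Choose a basis $P_1,\dots,P_r$ of $V=\operatorname{span}\{P_\theta\}$ from among the $P_\theta$. Every probability law in $V$ is a combination of the $P_j$ with coefficients that sum to one. Let $\mathcal{C}\subset V$ be the closed convex hull of the $P_\theta$. For now, fix a reference law $\bar P=\sum_j\alpha_jP_j\in\mathcal{C}$ that is positive wherever some $P_j$ is.

For a prefix $v$ with $\bar P(v)>0$, define the vector of likelihood ratios
\[
\myb{a}(v)=\big[P_1(v),\dots,P_r(v)\big]^{\mathsf T}/\bar P(v).
\]
It satisfies
\begin{equation}
\label{mart}
\myb{\alpha}^{\mathsf T}\myb{a}(v)=1,\qquad\sum_c\bar P(c\mid v)\,\myb{a}(vc)=\myb{a}(v).
\end{equation}
By the first identity, Lemma~\ref{round} applies to $\myb{a}_{\kappa,c}=\myb{a}(v_\kappa c)$. We run Algorithm~\ref{algo} with these decompositions.

Let $Z$ be the transcript that $\Pi$ would produce from the same data and coins, whether or not the scheme fails. The pair $(S,Y_{\le t})$ is generated from $Z_{\le t}$ and fresh randomness. In particular, the probability of any event concerning $(S,Y)$ is a linear function of the law of $Z$.

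\emph{Step 1: privacy.} For a sequence $h$ of $t$ announced indices, let $Q(h)$ be the product of the weights $q_i$ along $h$. These numbers sum to one for each $t$. Define $\myb{u}_\kappa(h)\in\mathbb{R}^r$ by
\begin{equation}
\label{udef}
{\Pr}_j[S=\kappa,\;Y_{\le t}=h]=\frac{Q(h)}{n}\,u_{\kappa,j}(h),
\end{equation}
where $\Pr_j$ refers to $Z\sim P_j$. We show by induction on $t$ that
\begin{align}
\myb{u}_\kappa(h)&=\myb{a}(v_\kappa)&&\text{for every live }\kappa,\label{i1}\\
\myb{\alpha}^{\mathsf T}\myb{u}_\kappa(h)&=1&&\text{for every }\kappa,\label{i2}\\
\textstyle\sum_\kappa\myb{u}_\kappa(h)&=n\mathbf{1}.&&\label{i3}
\end{align}
At $t=0$, all these vectors equal the all-ones vector $\mathbf{1}$, and the claims hold.

Assume them for $h$, and let $i$ be the next index. If $\kappa$ is dead, the speaker ignores its data, so $\myb{u}_\kappa(hi)=\myb{u}_\kappa(h)$. If $\kappa$ is live, the event in (\ref{udef}) forces $Z_{\le t}=v_\kappa$. Given this event, $Z_{t+1}$ has law $P_j(\cdot\mid v_\kappa)$. By (\ref{i1}),
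\begin{multline*}
{\Pr}_j[S=\kappa,\;Y_{\le t}=h,\;Z_{t+1}=c]\\
=\frac{Q(h)}{n}\,\frac{P_j(v_\kappa c)}{\bar P(v_\kappa)}
=\frac{Q(h)}{n}\,b_{\kappa,c}\,a_j(v_\kappa c),
\end{multline*}
where all terms vanish if $P_j(v_\kappa)=0$. Multiplying by $q_iy^i_{\kappa,c}/b_{\kappa,c}$ and summing over $c$ gives
\begin{equation}
\label{ustep}
\myb{u}_\kappa(hi)=\sum_cy^i_{\kappa,c}\,\myb{a}(v_\kappa c).
\end{equation}
This proves (\ref{i1}) for the rows that stay live. It also proves (\ref{i2}), since the right side is a convex combination. Now sum (\ref{ustep}) over the rows that were live at $h$, including those that have just died. By (\ref{balance}) and (\ref{mart}), the result is the sum of $\myb{a}(v_\kappa)=\myb{u}_\kappa(h)$ over the same rows. Thus (\ref{i3}) is preserved.

Equations (\ref{udef}) and (\ref{i3}) give $\Pr_j[Y=h]=Q(h)$ for every $j$. By linearity, $Y$ has law $Q$ under every $P_\theta$.

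\emph{Step 2: failure under $\bar P$.} Combining (\ref{udef}) with the weights $\alpha_j$ and using (\ref{i2}) gives
\[
{\Pr}_{\bar P}[S=\kappa,\;Y=h]=Q(h)/n .
\]
Under $\bar P$, the key is therefore uniform given $Y$. The set of dead rows is a function of $Y$ and has at most $T(r-1)$ elements. Hence the failure probability under $\bar P$ is at most $T(r-1)/n\le\eta(1-1/r)$.

\emph{Step 3: failure under every $\theta$.} Each reference law gives a perfectly private scheme, whose failure probability is a linear functional $f_{\bar P}$ on $V$ that is nonnegative on $\mathcal{C}$. Given $P\in\mathcal{C}$, take
\[
\bar P=\Big(1-\frac1{2r}\Big)P+\frac{1}{2r^2}\sum_jP_j .
\]
Step 2 yields $f_{\bar P}(P)\le\eta(1-\frac1r)/(1-\frac1{2r})<\eta$. The open sets $\{f_{\bar P}<\eta\}$ thus cover the compact set $\mathcal{C}$, and finitely many of them suffice. By the minimax theorem, some convex combination of the corresponding functionals is at most $\eta$ on all of $\mathcal{C}$. Since $\dim V=r$, it needs at most $r+1$ terms. Bob draws one term with these weights and announces it as the seed. The seed is independent of the data, so privacy remains perfect.
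\end{proof}

Together with Proposition~\ref{converse}(b), this extends Shannon's theorem from sending a model to learning one.

\begin{cor}
\label{shan}
Let $|\Theta|=M$. Suppose some protocol with $T$ messages outputs $\theta$ with probability at least $1-\epsilon$ under every $\theta$. The least number $s$ of secret bits of a perfectly private scheme with error at most $\epsilon+\eta<1$ satisfies
\[
\log(1-\epsilon-\eta)\le s-\log M\le\log(T/\eta)+1 .
\]
\end{cor}

For instance, suppose the data law is known and the trained model is stored in $B$ bits. Count the coins of the training algorithm as data. Then $B+\lceil\log(T/\eta)\rceil$ secret bits make Eve's observation exactly independent of the model. No convexity or convergence assumption is needed.

We next examine the term $\log T$. Call a scheme \emph{message by message} if its only secret bits are the key $S$, its $t$th message $Y_t$ is generated from $(S,Y_{<t},Z_{\le t})$, and a function of $(S,Y_{\le t})$ returns either $Z_t$ or failure. A seed may be included in $Y_1$. Algorithm~\ref{algo} has this form.

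\begin{prop}
\label{logT}
For every $T=2^g-1$, there is a protocol with $T$ messages and $|\Theta|=2$ for which every perfectly private message-by-message scheme with failure probability at most $\eta$ has
\[
s\ge(1-\eta)\log(T+1)-1 .
\]
\end{prop}
\begin{proof}
Number the internal nodes of a binary tree of depth $g$ in breadth-first order. Under $\bar P$, choose a uniform path from the root to a leaf. Agent $t$ holds and announces $Z_t=\pm1$ if the path turns right or left at node $t$, and $Z_t=0$ if it misses that node. Put $\gamma=1/(2T)$ and
\[
P_\pm(z)=\bar P(z)\big(1\pm\xi(z)\big),\qquad\xi(z)=\sum_t\gamma^{T+1-t}z_t .
\]
These are probability laws with average $\bar P$. All quantities below are computed under $\bar P$.

Perfect privacy gives $\mathbb{E}[\xi\mid Y_{\le t}]=0$. The terms of $\xi$ after time $t$ have conditional mean zero. Therefore
\[
\big|\mathbb{E}[Z_t\mid Y_{\le t}]\big|\le\gamma+\gamma^2+\dots\le2\gamma .
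\]
The event $E_t=\{Z_t\ne0\}$ occurs exactly when $Z_{<t}$ takes one particular value. A sign with mean $x$ has entropy at least $1-|x|$, so
\[
H(Z_t\mid Y_{\le t},Z_{<t})\ge\bar P(E_t)-2\gamma .
\]
If $S$ is also given, this entropy is at most the probability that both $E_t$ and a failure occur. Exactly $g$ of the events $E_t$ occur in each run. The chain rule now gives
\[
s\ge\sum_tI(S;Z_t\mid Y_{\le t},Z_{<t})\ge g-2\gamma T-\eta g .\qedhere
\]
\end{proof}

\section{Shift Design for General Model Classes}
When $\Theta$ is a continuum, the rank can be very large. We now allow a small $\delta>0$ and show that leakage then determines the key length. The cipher makes each message nearly uniform under a reference law and adds a shift. For one sender, this is the construction of Ryabko \cite{ryabko}, built on entropic security \cite{russell,dodis}. Both operations are causal, so they can be shared among many speakers.

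\begin{theorem}
\label{stat}
For any protocol $\Pi$, any $\delta\ge0$ and any $\delta'\in(0,1)$, there is a $(\delta+\delta')$-private scheme with a key of
\[
s=\lceil L_\delta(\Pi)+2\log(1/\delta')\rceil
\]
bits in which all parties always recover the transcript of $\Pi$. Each message has $\ell'=\ell+\lceil\log 2T\rceil$ bits, and there is a public seed of $\ell'T$ bits.
\end{theorem}
\begin{proof}
If $s\ge\ell'T$, use a one-time pad. Otherwise, let $Q$ satisfy (\ref{leak}) with $\lambda=L_\delta(\Pi)$. For each prefix $v$, partition $\{0,1\}^{\ell'}$ into nonempty cells $C_v(c)$, $c\in\{0,1\}^\ell$, with
\[
|C_v(c)|\ge\big(1-\tfrac1{2T}\big)2^{\ell'}Q(c\mid v).
\]
This is possible because rounding uses at most $2^\ell\le2^{\ell'}/(2T)$ extra points. The speaker draws $U_t$ uniformly from $C_{Z_{<t}}(Z_t)$.

Identify $\{0,1\}^{\ell'T}$ with a finite field $\mathbb{F}$, and the $n=2^s$ keys with distinct elements of $\mathbb{F}$. Bob announces a uniform seed $A\in\mathbb{F}$. The shift $AS$ is cut into $T$ blocks, and the $t$th speaker sends $U_t$ plus the $t$th block. The public messages are thus $Y=U+AS$. Anyone who has the key recovers $U_t$, and then $Z_t$, at once.

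Fix $\theta$. The measure $\min\{P_\theta,2^\lambda Q\}$ has mass $\mu\ge1-\delta$. Let $\phi$ be the density, relative to the uniform law on $\mathbb{F}$, that this measure induces on $U$. Since $U$ determines $Z$ and $(1-\frac1{2T})^T\ge\frac12$, we have $\phi\le2^{\lambda+1}$. The density induced on $(A,Y)$ is
\[
\psi(a,y)=\frac1n\sum_\kappa\phi(y+a\kappa).
\]
For uniform $(a,y)$, the points $y+a\kappa$ are uniform and pairwise independent. Hence $\psi$ has mean $\mu$ and variance at most $2^{\lambda+1}/n$. The rest of $P_\theta$ has mass $1-\mu$. The total variation distance of $(A,Y)$ from uniform is therefore at most
\[
(1-\mu)+\tfrac12\sqrt{2^{\lambda+1}/n}\le\delta+\delta' .\qedhere
\]
\end{proof}

A \emph{task} is any requirement on the joint law of the data and the output under each $\theta$. Let $s^*_\delta$ be the least number of secret bits of a $\delta$-private scheme for the task. Let $L^*_\delta$ be the infimum of $L_\delta(\Pi)$ over protocols for the task. Proposition~\ref{converse}(a) and Theorem~\ref{stat} give the following.

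\begin{cor}
\label{char}
For every task and any number of agents,
\[
L^*_{\delta+\delta'}\le s^*_{\delta+\delta'}\le L^*_\delta+2\log(1/\delta')+1 .
\]
\end{cor}

A convenient bound follows from $(x-y)^+\le x^2/(4y)$. Suppose $\sum_zP_\theta(z)^2/Q(z)\le\chi$ for all $\theta$, and let $0<\delta\le1/2$. Then $L_{\delta/2}(\Pi)\le\log(\chi/(2\delta))$, so $\delta$-privacy is achieved with
\begin{equation}
\label{chi}
s\le\log\chi+3\log(1/\delta)+2 .
\end{equation}

We next remove all assumptions on the data by taking $\theta=\myb{D}$. Let two agents compute a Boolean function $f$, possibly partial, on a finite domain, with error at most $1/3$ on every input. The prior-free \emph{external information complexity} \cite{braverman} is
\[
\mathrm{IC}(f)=\inf_\Pi\max_{\nu}I(\myb{D};Z),\qquad\myb{D}\sim\nu,
\]
where $\Pi$ ranges over protocols for this task. To compare it with the key length, we must remove rare runs that leak a great deal.

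\begin{lemma}
\label{cap}
Let $K=2$, $\theta=\myb{D}$, $L_\delta(\Pi)\le\lambda$ and $\beta\in(0,1)$. There is a protocol $\Pi'$ with
\[
L_0(\Pi')\le3\big(\lambda+2+2\log(1/\beta)\big)
\]
whose transcript law is within total variation distance $2\delta+3\beta$ of that of $\Pi$ on every input.
\end{lemma}
\begin{proof}
Send the messages bit by bit. After averaging with the uniform law, $Q$ has full support and satisfies (\ref{leak}) with $\lambda+1$. Private coins are independent, so the probability $p(c\mid v)$ of the next bit depends only on the prefix $v$ and the speaker's data. For each of the three parties, let $A_i(v)$ be the product of the ratios $p(c\mid\cdot)/Q(c\mid\cdot)$ over the bits of $v$ sent by party $i$. Party $i$ can compute $A_i$, and $A_1A_2A_3=P_\theta(v)/Q(v)$.

Let $E$ be the event that this product ever exceeds $2^{\lambda+2}$. Stopping at the first such time gives $2^{\lambda+1}Q(E)\le P_\theta(E)/2$. Hence $P_\theta(E)\le2\delta$ by (\ref{leak}). Each $1/A_i$ is a nonnegative supermartingale under $P_\theta$ that starts at one, so it ever exceeds $1/\beta$ with probability at most $\beta$. Outside these four events, no $A_i$ ever exceeds $\Gamma=2^{\lambda+2}/\beta^2$.

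In $\Pi'$, party $i$ uses new probabilities $p'$ and tracks the corresponding product $A_i'$. If $p(c\mid v)>\Gamma Q(c\mid v)/A'_i$ for a bit $c$, it lowers that probability to this bound and gives the remainder to the other bit. Otherwise $p'=p$. As long as $A_i'\le\Gamma$, at most one bit is lowered, and the other then has probability at most $Q(1-c\mid v)$. Thus $A'_i\le\Gamma$ at all times, and $P'_\theta\le\Gamma^3Q$.

Finally, $p'(c\mid v)\ge\min\{p(c\mid v),\Gamma Q(c\mid v)/A'_i\}$ for both bits. By induction, $A'_i\ge A_i$ along any transcript on which $A_i$ never exceeds $\Gamma$. Hence $P'_\theta(z)\ge P_\theta(z)$ outside the four events.
\end{proof}

\begin{theorem}
\label{ic}
There is an absolute constant $C$ such that, for every such $f$ and every $0<\delta\le1/100$,
\[
\frac{\mathrm{IC}(f)}{C}-1\le s^*_\delta\le C\big(\mathrm{IC}(f)+1\big)+2\log\frac1\delta .
\]
\end{theorem}
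\begin{proof}
Given a scheme with $s$ secret bits, apply Proposition~\ref{converse}(a) and then Lemma~\ref{cap} with $\beta=1/100$. The resulting protocol has error below $0.4$ and $L_0=O(s+1)$. A majority vote over a constant number of repetitions restores error $1/3$ and multiplies $L_0$ by at most a constant. Since $I(\myb{D};Z)\le L_0$ for every $\nu$, the lower bound follows.

Conversely, take a protocol with $\max_\nu I(\myb{D};Z)\le\mathrm{IC}(f)+1$. The redundancy--capacity theorem \cite[Thm.~13.1.1]{cover} states that this maximum equals $\min_Q\max_\theta D(P_\theta\|Q)$. After a constant number of repetitions, the error is at most $1/4$ and $D(P_\theta\|Q)\le J$ for some $Q$ and all $\theta$, with $J=O(\mathrm{IC}(f)+1)$. The negative part of $\log(P_\theta/Q)$ has mean at most one under $P_\theta$. Markov's inequality then gives $L_{1/100}\le100(J+1)$. Lemma~\ref{cap} with $\beta=1/100$ yields a protocol with error at most $0.3$ and $L_0=O(J+1)$. Apply Theorem~\ref{stat} to it with parameters $0$ and $\delta$.
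\end{proof}

For constant $\delta$, Markov's inequality and Theorem~\ref{stat} give the same upper bound for search problems. Ganor, Kol and Raz \cite{gkr} exhibit a search problem with external information complexity $O(k)$ and communication complexity at least $2^k$. The key can therefore be exponentially shorter than every protocol for the task, even when all the data are hidden.

Leakage cannot replace the logarithm of the rank in Theorem~\ref{perfect}. We show this with a task used in query complexity \cite{glss}.

\begin{prop}
Let $K\ge36$, $\theta=\myb{D}\in\{\pm1\}^K$, and require an output $\hat{\myb{w}}\in\{\pm1\}^K$ with $\hat{\myb{w}}^{\mathsf T}\myb{D}\ge3\sqrt K$ with probability at least $2/3$. Then $s^*_\delta=O(\log(1/\delta))$ for $0<\delta\le1/2$, uniformly in $K$, whereas $s_0^*\ge\sqrt K-2$.
\end{prop}
\begin{proof}
Let agent $k$ announce a sign with mean $6\myb{D}_k/\sqrt K$. By Chebyshev's inequality, these signs solve the task. For uniform $Q$ we have $\chi=(1+36/K)^K\le e^{36}$, so (\ref{chi}) gives the first claim.

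Now take a perfectly private scheme, with full transcript $Z$, and let $\myb{D}$ be uniform. Given $Z$, the inputs are independent, with some means $\mu_k$. By Proposition~\ref{converse}(a),
\[
2^s\ge\sum_z\max_\theta P_\theta(z)=\mathbb{E}\prod_k(1+|\mu_k|)\ge\mathbb{E}\,2^{\sum_k|\mu_k|}.
\]
If $\sum_k|\mu_k|<\sqrt K$, the conditional success probability is at most $1/4$ by Chebyshev's inequality. Hence $\sum_k|\mu_k|\ge\sqrt K$ with probability at least $5/12$, which gives the second claim.
\end{proof}

\section{Convergence and Tamper Tests}
Whenever decoding succeeds, the iterates of Bob and the agents are those of $\Pi$, so convergence is unaffected. In \cite{modshift}, Eve looks for tampering by checking whether her own iterates converge. The quantile transform \cite{rosenblatt} lets our schemes pass every such test, under the idealization that the public channel carries real vectors exactly.

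\begin{prop}
\label{covert}
Let $\myb{X}_1,\dots,\myb{X}_T$ be random vectors such that the first coordinate of $\myb{X}_t$ has a continuous conditional distribution function $F_t$ given $\myb{X}_{<t}$. The scheme of Theorem~\ref{perfect} can be run so that, under every $\theta$, its messages have exactly the law of $(\myb{X}_1,\dots,\myb{X}_T)$ and are independent of the seed. For Theorem~\ref{stat}, this holds within total variation distance $\delta+\delta'$.
\end{prop}
\begin{proof}
Given the seed, let $Q$ be the law of $Y$ in Theorem~\ref{perfect}, or the uniform law in Theorem~\ref{stat}. Split $(0,1)$ into intervals of lengths $Q(y\mid Y_{<t})$. The speaker draws $V_t$ uniformly from the interval of $Y_t$. It sends a vector whose first coordinate is $F_t^{-1}(V_t)$ and whose other coordinates are drawn from their conditional law. Since $F_t$ is continuous, the receivers recover $V_t$ and hence $Y_t$.

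If $Y\sim Q$, then each $V_t$ is uniform given the seed and the past. The transmitted vectors then have the required law. Total variation does not increase under this map, which gives the last claim.
\end{proof}

For example, $(\myb{X}_t)$ may be an honest run of FedAvg on a chosen decoy model, with Gaussian noise of any positive variance added to the updates. With Theorem~\ref{perfect}, every tamper test then rejects with exactly its false alarm probability, and Eve's iterates behave as in that honest run.

\section{Regression Examples}
We first consider logistic regression with $m$ known feature vectors $\myb{x}_i\in\{-G,\dots,G\}^d$ and private labels $y_i\in\{0,1\}$. For every $\myb{\theta}\in\mathbb{R}^d$, the probability of the labels depends on them only through $\sum_iy_i\myb{x}_i$. This sum takes at most $(2mG+1)^d$ values. Transcript laws are linear images of data laws, so every protocol has $r\le(2mG+1)^d$. By Theorem~\ref{perfect},
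\[
s=\lceil d\log(2mG+1)+\log(T/\eta)\rceil
\]
bits give perfect privacy on all of $\mathbb{R}^d$. Eve's FIM for $\myb{\theta}$ is then the zero matrix.

We next take the linear regression problem of \cite{modshift}. The agents hold $m\ge2d+2$ independent samples in total, with $\myb{x}\sim\mathcal{N}(\myb{0},\myb{I}_d)$ and $y=\myb{\theta}^{\mathsf T}\myb{x}+\mathcal{N}(0,\sigma^2)$, where $\|\myb{\theta}\|\le R$. Put $\rho=\sigma\sqrt{d/m}$. Least squares has mean square error $\sigma^2d/(m-d-1)\le2\rho^2$, so error $3\rho$ is attainable with probability $2/3$.

\begin{prop}
Let $0<\delta\le1/6$. Every protocol for this problem can be made $\delta$-private, with its output unchanged, using
\[
s\le d\log(1+4R/\rho)+0.73\,d+3\log(1/\delta)+2
\]
bits. Every $\delta$-private scheme that attains $\|\hat{\myb{w}}-\myb{\theta}\|\le3\rho$ with probability at least $2/3$ for all $\myb{\theta}$ has
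\[
s\ge d\log\big(R/(6\rho)\big)-1 .
\]
\end{prop}
\begin{proof}
The ball has a $(\rho/2)$-net with at most $(1+4R/\rho)^d$ points. Let $Q$ be the average of the transcript laws over the net, and let $\myb{\theta}'$ be the net point nearest to $\myb{\theta}$. By data processing for the $\chi^2$ divergence and a Gaussian integral,
\[
\sum_z\frac{P_{\myb{\theta}}(z)^2}{P_{\myb{\theta}'}(z)}\le\Big(1-\frac{2\|\myb{\theta}-\myb{\theta}'\|^2}{\sigma^2}\Big)^{-m/2}\le e^{d/2}.
\]
Thus (\ref{chi}) applies with $\chi=(1+4R/\rho)^de^{d/2}$. For the lower bound, the ball contains at least $(R/(6\rho))^d$ points at mutual distances above $6\rho$. Apply Proposition~\ref{converse}(b) to the balls of radius $3\rho$ around them.
\end{proof}

The experiment in \cite{modshift} has $d=60$, $m=10^5$, $\sigma=0.1$ and $\|\myb{\theta}\|\le272$. For $\delta=2^{-40}$, these bounds place the optimal key length between $849$ and $1292$ bits, for any number of rounds. With $32$-bit scalars, ModShift exceeds the larger figure on each secret link in round $41$.

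\section{Conclusions}
We showed that perfectly hiding a learned model costs about as many secret bits as describing it once, plus the logarithm of the number of messages. For statistical privacy, the cost is the least leakage of any protocol for the task. For two agents with arbitrary data, this is the external information complexity up to constant factors. Both schemes can be made to look like honest training.

The guarantees hold for the stated family of data laws, and any side information that Eve has about the data must be included in $\theta$. The agents share the key and speak one at a time. The table in Algorithm~\ref{algo} has $2^s$ rows, so the scheme is not computationally efficient for large models. Efficient versions, simultaneous uploads, and whether the $\log T$ term can be avoided by changing the protocol remain open.

\end{document}
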